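# The price of convexity in high-dimensional inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized regression infers $P$ parameters from $N$ noisy measurements by minimizing an energy, the sum of a loss and a regularizer. Known limits on convex inference at finite measurement density $\alpha=N/P$ require both terms to be convex, yet tractability only requires their sum to be. How accurate can inference be under this weaker requirement? We answer this question for i.i.d. Gaussian inputs, i.i.d. signal and noise of finite variance, and coordinatewise energies that are strongly convex for every output vector, with losses of at most quadratic growth. We prove that the minimal error is determined by two scalar denoising problems, whose slopes are constrained by the edges of the Marchenko–Pastur law. For noise of finite Fisher information, we find a necessary and sufficient condition, weaker than log-concavity, for this error to reach the Bayesian bound. For Gaussian noise, nothing is gained when $\alpha\le1$. When $\alpha>1$, convex energies do as well, for every prior, as the Bayesian bound at density $(\sqrt\alpha-1)^4/\alpha$, so that convexity costs at most $4\sqrt{NP}$ measurements. This density cannot be improved. For signals from a finite alphabet, the error then decays exponentially in the signal-to-noise ratio (SNR), whereas with a convex loss and a convex regularizer it decays no faster than $1/\mathrm{SNR}$.

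## I. INTRODUCTION

Much of modern data analysis consists of writing down an energy and minimizing it. In fields from neuroscience to imaging, the number of unknowns is comparable to the number of measurements, and the choice of energy strongly affects accuracy. Convex energies are favored because their minima can be found reliably. It is therefore important to know how much accuracy convexity costs.

Advani and Ganguli [1] studied this problem for regression, extending work on optimal losses [2,3]. Using the replica method, they derived a Bayesian lower bound on the error of any convex loss and convex regularizer. They also found the pair that attains it when signal and noise are log-concave. Many signals, including sparse and discrete ones, are not log-concave. For these, Celentano and Montanari [4] showed that least squares with a convex penalty can fall short by a finite gap, and Tan, Yang and Rush [5] extended this barrier to rotationally invariant designs.

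These works impose convexity on each term, but an optimization algorithm sees only the sum. A strongly curved loss can compensate for a nonconvex regularizer, and conversely. This is an old design principle [6–8]. Here we determine its fundamental limit in high dimensions.

### A. Statistical inference framework

We observe $\mathbf y=X\mathbf s^0+\boldsymbol\epsilon$, where $X$ is an $N\times P$ matrix with i.i.d. $\mathcal N(0,1/P)$ entries and $N/P\to\alpha\in(0,\infty)$. The components of $\mathbf s^0$ and $\boldsymbol\epsilon$ are independent copies of variables $s$ and $\epsilon$, each with zero mean and finite positive variance. The estimate $\hat{\mathbf s}$ minimizes

$$E(\mathbf s)=\sum_{\nu=1}^N\rho\big(y_\nu-(X\mathbf s)_\nu\big)+\sum_{i=1}^P\sigma(s_i),\tag{1}$$

and its error is $\|\hat{\mathbf s}-\mathbf s^0\|^2/P$. The functions $\rho$ and $\sigma$ do not depend on $P$. The loss $\rho$ is continuous, with $|\rho(x)|\le C(1+x^2)$. The regularizer $\sigma$ is lower semicontinuous, finite and continuous on a nondegenerate interval, and $+\infty$ elsewhere.

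We call $(\rho,\sigma)$ *admissible* if there is a constant $c>0$ such that, with probability tending to one over $X$, the energy is $c$-strongly convex for every $\mathbf y\in\mathbb R^N$. We show below that the error of an admissible pair converges in probability to a constant. Let $q^{\rm cvx}$ be the infimum of this constant over admissible pairs. Let $q^{\rm pair}$ be the infimum over those admissible pairs in which $\rho$ and $\sigma$ are both convex.

Mean field equations for particular nonconvex penalties were derived in [9], and such equations were proved for nonconvex energies under a stability hypothesis in [10]. To our knowledge, the optimum over convex energies has not been determined. We address four questions: (1) Which pairs are admissible? (2) What is $q^{\rm cvx}$? (3) When does it reach the Bayesian bound? (4) When it does not, how much data does convexity cost?

## II. RESULTS

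### A. Review of optimal inference with convex loss and regularizer

Write $\epsilon_q=\epsilon+\sqrt q\,z$ and $s_d=s+\sqrt d\,z$, with $z$ an independent standard Gaussian. Brackets $\langle\cdot\rangle$ denote scalar averages, $J$ is Fisher information, and $\mathrm{mmse}(d)$ is the least mean square error in estimating $s$ from $s_d$. The Bayesian equations of [1] are

$$q=\mathrm{mmse}(d),\qquad d=\frac1{\alpha J[\epsilon_q]}.\tag{2}$$

If $J[\epsilon]<\infty$, the map $F(q)=\mathrm{mmse}(1/(\alpha J[\epsilon_q]))$ is continuous, increasing, bounded, and bounded away from zero. It therefore has a smallest fixed point $q^{\rm opt}=q^{\rm opt}(\alpha)$, and $F(q)\le q$ implies $q\ge q^{\rm opt}$. We call $q^{\rm opt}$ the Bayesian bound. Under the hypotheses of [11], the asymptotic Bayes error solves (2), and so is at least $q^{\rm opt}$.

The optimal loss and regularizer of [1] are those whose proximal maps, at scales $q$ and $d$, are the posterior means $m_\epsilon(u)=\langle\epsilon\,|\,\epsilon_q=u\rangle$ and $m_s(u)=\langle s\,|\,s_d=u\rangle$. These maps are increasing, with Lipschitz constants $v_\epsilon/q$ and $v_s/d$, where

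$$v_\epsilon=\sup_u\mathrm{Var}(\epsilon\,|\,\epsilon_q=u),\qquad v_s=\sup_u\mathrm{Var}(s\,|\,s_d=u).$$

The proximal map of a convex function has slope at most one. Thus the optimal pair is convex exactly when $v_\epsilon\le q$ and $v_s\le d$, that is, when $\epsilon_q$ and $s_d$ are log-concave.

### B. Curvature is exchanged at the Marchenko–Pastur edges

Let $a$ and $b$ be the largest constants for which $\rho-ax^2/2$ and $\sigma-bx^2/2$ are convex, or $-\infty$ if there are none. For a given $X$, the energy is $c$-strongly convex for every $\mathbf y$ if and only if $aX^TX+bI\succeq cI$.

Sufficiency is immediate. For necessity, suppose first that $\rho$ and $\sigma$ are smooth. We can choose $\mathbf s$ and $\mathbf y$ so that all components equal any given $x_2$ and all residuals equal any given $x_1$. The Hessian is then $\rho''(x_1)X^TX+\sigma''(x_2)I$. The general case follows by mollification, which averages (1) over translates of $\mathbf s$ and $\mathbf y$ and so preserves the hypothesis.

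The extreme eigenvalues of $X^TX$ converge [12] to

$$\lambda_-=\max(\sqrt\alpha-1,0)^2,\qquad\lambda_+=(\sqrt\alpha+1)^2.$$

Hence a pair is admissible if and only if

$$\mu:=\min(a\lambda_-+b,\;a\lambda_++b)>0.\tag{3}$$

The loss lends curvature to the regularizer at the rate $\lambda_-$, and borrows it at the rate $\lambda_+$.

### C. The limit of convex energy minimization

Consider positive numbers $q,d,D,L_f,L_\eta$ and nondecreasing functions $f,\eta$ with Lipschitz constants at most $L_f,L_\eta$. The function $f$ estimates the noise, and $\eta$ estimates the signal. We call this collection *feasible* if

$$\langle\eta'(s_d)\rangle=D=\alpha\langle1-f'(\epsilon_q)\rangle,\tag{4}$$

$$\big\langle(\eta(s_d)-s)^2\big\rangle\le q,\qquad\alpha\big\langle(\epsilon_q-f(\epsilon_q))^2\big\rangle\le D^2d,\tag{5}$$

$$\lambda_\pm\Big(\frac1{L_f}-1\Big)+D\Big(\frac1{L_\eta}-1\Big)>0\quad\text{for both signs}.\tag{6}$$

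**Result 1.** *The error of every admissible pair converges in probability to a constant. Moreover, $q^{\rm cvx}$ is the infimum of $q$ over feasible collections, and $q^{\rm pair}$ is the infimum over those with $L_f,L_\eta\le1$.*

For fixed values of the five numbers, deciding feasibility is a pair of convex problems in one variable each. The proof, in Appendix A, shows that (3) forces the mean field equations of [1] to have a stable solution, although $\rho$ or $\sigma$ may be nonconvex.

Every feasible collection obeys

$$\mathrm{mmse}(d)\le q,\qquad D^2d\le q,\qquad d\ge\frac1{\alpha J[\epsilon_q]}\ge\frac q\alpha,\qquad D\le\sqrt\alpha.\tag{7}$$

The first bound is immediate. The second follows from $\sqrt d\,D=\langle z(\eta(s_d)-s)\rangle$. The third follows from $\langle\psi'(\epsilon_q)\rangle^2\le J[\epsilon_q]\langle\psi(\epsilon_q)^2\rangle$, applied to $\psi=\mathrm{id}-f$. Together the second and third give the fourth.

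### D. Bayesian accuracy beyond log-concavity

**Result 2.** *Suppose $J[\epsilon]<\infty$. Evaluate $q,d,v_\epsilon,v_s$ at the smallest solution of (2), with $1/\infty=0$. Then $q^{\rm cvx}\ge q^{\rm opt}$, with equality if and only if*

$$\Gamma:=\min_\pm\,\lambda_\pm\Big(\frac1{v_\epsilon}-\frac1q\Big)+\frac1{v_s}-\frac1d\;\ge0.\tag{8}$$

*By contrast, $q^{\rm pair}=q^{\rm opt}$ requires both $v_\epsilon\le q$ and $v_s\le d$.*

The proof is in Appendix B. The condition for pairs is the log-concavity criterion of [4,5], here applied to both signal and noise. In (8), a surplus of log-concavity on one side can pay for a deficit on the other.

For example, take Gaussian noise of variance $\Delta$, a signal in $[-1,1]$, and $\alpha>1$. Then $v_s\le1$ and $\Gamma\ge1-(2\sqrt\alpha-1)/\Delta$, so the Bayesian bound is reached whenever $\Delta\ge2\sqrt\alpha-1$. For a signal equal to $\pm1$, convex pairs can reach it only if $\Delta>\alpha-1$.

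In the other direction, take a standard Gaussian signal and noise in $[-B,B]$ with finite Fisher information. Then $q\ge1-\alpha$, and $\Gamma\ge1-\lambda_+\max(1/q-1/B^2,0)$. This is positive for all small $\alpha$, however multimodal the noise is.

### E. Inference with Gaussian noise

From here on the noise is $\mathcal N(0,\Delta)$, so $J[\epsilon_q]=1/(\Delta+q)$. We write $R_d(\eta)=\langle(\eta(s_d)-s)^2\rangle$.

#### 1. The gain begins at unit density

**Result 3.** *For $\alpha\le1$, $q^{\rm cvx}=q^{\rm pair}$. For $\alpha>1$, $q^{\rm cvx}$ is the infimum of those $q$ for which some nonconstant, nondecreasing, $L$-Lipschitz $\eta$ satisfies*

$$R_d(\eta)\le q,\qquad d=\frac{\Delta+q}\alpha,\qquad\Big(1-\frac1L\Big)\big(\alpha-\langle\eta'(s_d)\rangle\big)<\lambda_-,\tag{9}$$

*and $q^{\rm pair}$ is the same infimum with $L=1$. In this regime $q^{\rm cvx}<q^{\rm pair}$, unless $q^{\rm pair}$ already solves (2).*

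To see this, take a feasible collection. By (7), $d\ge d_0:=(\Delta+q)/\alpha$. Replace $\eta$ by its convolution with a Gaussian of variance $d-d_0$, and replace $d$ by $d_0$. This preserves $D$ and $L_\eta$, and by Jensen's inequality it does not increase the risk.

Next replace $f$ by the linear map of slope $1-D/\alpha$. This map has the least Lipschitz constant that (4) allows, and it gives equality in the second part of (5). For $\alpha\le1$, condition (6) forces $L_\eta<1$, and we may take $L_f=1$. For $\alpha>1$, condition (6) with $L_f=1-D/\alpha$ is the last condition of (9). Conversely, (9) gives $D^2\le q/d<\alpha$, so this linear $f$ completes $\eta$ to a feasible collection. A quadratic loss is therefore optimal for $\alpha>1$.

The last condition of (9) holds for every nonconstant $\eta$ whenever

$$L\le L_0:=\frac\alpha{\alpha-\lambda_-},\qquad\text{and }L_0>1.\tag{10}$$

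Now put $q=q^{\rm pair}$ and $d=(\Delta+q)/\alpha$. By Arzelà–Ascoli, some nondecreasing 1-Lipschitz $\eta_1$ has $R_d(\eta_1)\le q$. If $q$ does not solve (2), then $\mathrm{mmse}(d)<q$. Freezing $m_s$ outside a large interval then gives a nondecreasing Lipschitz $\eta_2$ with $R_d(\eta_2)<q$. For small $t>0$, the mixture $(1-t)\eta_1+t\eta_2$ has slope below $L_0$ and risk below $q$. It is nonconstant because $q\le\langle s^2\rangle$. By continuity in $d$, it satisfies (9) at a smaller $q$.

#### 2. Convexity costs at most $4\sqrt{NP}$ measurements

**Result 4.** *For every $\alpha>1$, every $\Delta>0$, and every signal distribution of finite positive variance,*

$$q^{\rm opt}(\alpha)\;\le\;q^{\rm cvx}(\alpha)\;\le\;q^{\rm opt}(\alpha'),\qquad\alpha'=\frac{(\sqrt\alpha-1)^4}\alpha\;\ge\;\alpha-4\sqrt\alpha.\tag{11}$$

The lower bound is part of Result 2. For the upper bound, we show that the slope of any posterior mean can be capped, at no cost in accuracy, if the noise is reduced by a fixed factor.

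Put $q=q^{\rm opt}(\alpha')$, $d=(\Delta+q)/\alpha'$, and $\theta=1/L_0$. Let $m$ be the posterior mean of $s$ given $s_d$. Define the increasing bijection $T(u)=(1-\theta)u+\theta m(u)$, and set $\eta=m\circ T^{-1}$. The slope of $\eta$ is $m'/(1-\theta+\theta m')\le L_0$.

We apply $\eta$ to the less noisy observation

$$s+(1-\theta)\sqrt d\,z=(1-\theta)s_d+\theta s.$$

Let $u$ be its preimage under $T$, so that the estimate is $x=m(u)$. Then

$$(1-\theta)(s_d-u)=\theta(x-s).$$

If $x>s$, then $u<s_d$, so $s<x\le m(s_d)$. If $x<s$, then similarly $m(s_d)\le x<s$. Thus $|x-s|\le|m(s_d)-s|$ for every realization, and

$$R_{(1-\theta)^2d}(\eta)\le\mathrm{mmse}(d)=q.$$

Since $(1-\theta)^2=\lambda_-^2/\alpha^2=\alpha'/\alpha$, the noise variance on the left is $(\Delta+q)/\alpha$. So (9) holds, which proves (11).

The map $\eta$ is the proximal map of a multiple of the optimal regularizer of [1] for density $\alpha'$. The construction therefore smooths the prior as if less data were available, and then lowers the weight of the regularizer until the energy is convex.

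#### 3. A high SNR phase transition

**Result 5.** *Fix the signal distribution and let $\Delta\to0$.*

*(a) Suppose $s$ takes finitely many values, with least spacing $\gamma$. For $\alpha>1$ and any $\beta>0$,*

$$\Delta\log q^{\rm cvx}(\alpha)\to-\frac{\gamma^2\alpha'}8,\qquad\Delta\log q^{\rm opt}(\beta)\to-\frac{\gamma^2\beta}8.\tag{12}$$

*At every density, $\liminf q^{\rm pair}/\Delta>0$.*

*(b) Suppose $s=0$ with probability $1-k\in(0,1)$, and otherwise $s$ has a density. For $\alpha>1$,*

$$\lim\frac{q^{\rm cvx}}\Delta=\frac k{\alpha-k}<\liminf\frac{q^{\rm pair}}\Delta.\tag{13}$$

The proof is in Appendix C. By (12), the density $\alpha'$ in (11) cannot be replaced by any larger number. Convex pairs obey no bound of the form (11) with any positive $\alpha'$.

Part (a) also exhibits a phase transition at $\alpha=1$. Up to this density the error of a convex energy is at least of order $\Delta$. Above it the error is exponentially small, with an exponent that turns on as $(\alpha-1)^4$. The cause is the opening of the Marchenko–Pastur gap, which also drives the transition in quadratic inference found in [1].

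The limit in (13) is the error of least squares when the support of the signal is known. This is a proportional-regime form of the oracle property of concave penalties [7].

## III. DISCUSSION

We have characterized the best accuracy of admissible energies for arbitrary signal and noise of finite variance (Eqs. 4–6), and determined when it reaches the Bayesian bound for noise of finite Fisher information (Eq. 8). For Gaussian noise and $\alpha>1$, the cost of convexity has a sharp bound that is uniform over priors (Eq. 11). As a fraction of the data, this cost vanishes at high density. Much of the barrier faced by convex penalties in this regime thus comes from requiring each term to be convex, and not from convexity of the optimization problem.

Our limits concern a single minimization of the form (1). They do not constrain message passing, post-processing, or nonseparable or data-dependent regularizers. We also required convexity for every output vector. For a quadratic loss this is no restriction, but other losses might gain from being convex only for typical outputs. Finally, we required strong convexity, which excludes borderline procedures such as the Lasso at $\alpha<1$. Every pair with $\mu=0$ becomes admissible after an arbitrarily small ridge term is added.

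## APPENDIX A: PROOF OF RESULT 1

For vectors of either length write $|\mathbf v|=\|\mathbf v\|/\sqrt P$. Let $\rho_0=\rho-ax^2/2$ and $\sigma_0=\sigma-bx^2/2$ be convex and lower semicontinuous, where $a,b$ need not be maximal. Set $\partial\rho(x)=ax+\partial\rho_0(x)$, and similarly for $\sigma$. In Secs. 1–3 we allow $\rho$ to have any growth and to take the value $+\infty$.

When $\mu>0$, we work on the event that $\|X\|\le\sqrt{\lambda_+}+1$ and $aX^TX+bI\succeq(\mu/2)I$. Its probability tends to one.

### 1. Smoothing

Let $\mathcal M_\delta[h](x)=\min_u\{h(u)+(x-u)^2/2\delta\}$ be the Moreau envelope. Define

$$\rho^\delta=\mathcal M_\delta[\rho_0]+ax^2/2,\qquad\sigma^\delta=\mathcal M_\delta[\sigma_0]+bx^2/2.$$

For $\mu>0$ this pair is admissible and has Lipschitz derivatives. Call its energy $E^\delta$ and its minimizer $\hat{\mathbf s}^\delta$.

**Lemma 1.** *Let $\mu>0$ and $0<\delta\le1$. Suppose $\boldsymbol\psi\in\partial\rho(\mathbf e)$ and $\boldsymbol\xi\in\partial\sigma(\mathbf s)$ componentwise, with $|\mathbf e|,|\mathbf s|,|\boldsymbol\psi|,|\boldsymbol\xi|\le K$ and*

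$$|\mathbf y-X\mathbf s-\mathbf e|\le\delta,\qquad|X^T\boldsymbol\psi-\boldsymbol\xi|\le\delta.$$

*Then $|\hat{\mathbf s}^\delta-\mathbf s|^2\le C\delta$, where $C$ depends only on $K,a,b,\alpha$.*

*Proof.* Replace $\rho_0$ and $\sigma_0$ in $E/P$ by their tangent lines at the components of $\mathbf e$ and $\mathbf s$, with slopes $\boldsymbol\psi-a\mathbf e$ and $\boldsymbol\xi-b\mathbf s$. Call the resulting quadratic $G$. The Moreau envelope of a line of slope $p$ is that line minus $\delta p^2/2$. Hence $E^\delta/P\ge G-C\delta$ everywhere. Testing the envelopes at $\mathbf e$ and $\mathbf s$ gives $E^\delta(\mathbf s)/P\le G(\mathbf s)+C\delta$.

The Hessian of $PG$ is $aX^TX+bI$. Its gradient at $\mathbf s$ is $\boldsymbol\xi-X^T\boldsymbol\psi-aX^T(\mathbf y-X\mathbf s-\mathbf e)$, whose normalized norm is at most $C\delta$. So $E^\delta(\hat{\mathbf s}^\delta)\le E^\delta(\mathbf s)$ implies

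$$\tfrac\mu4|\hat{\mathbf s}^\delta-\mathbf s|^2\le C\delta|\hat{\mathbf s}^\delta-\mathbf s|+C\delta.\qquad\square$$

For an admissible pair, $\partial\rho$ grows at most linearly. The energy therefore has a subgradient of bounded normalized norm at some constant vector, with probability tending to one. Strong convexity then bounds $|\hat{\mathbf s}|$. The exact optimality conditions now satisfy Lemma 1, so

$$|\hat{\mathbf s}^\delta-\hat{\mathbf s}|^2\le C\delta\quad\text{with probability tending to one}.\tag{A1}$$

### 2. Stability of the mean field equations

Take $\ell>0$ and $\kappa$ with $1+a\ell>0$ and $\kappa+b>0$. Define $\psi$ and $\chi$ by

$$\psi(p)\in\partial\rho\big(p-\ell\psi(p)\big),\qquad\chi=(\kappa\,\mathrm{id}+\partial\sigma)^{-1}.$$

These functions are Lipschitz, with

$$\psi_0:=\frac a{1+a\ell}\le\psi'\le\frac1\ell,\qquad0\le\chi'\le\frac1{\kappa+b}.$$

Evaluate $\psi$ at $\epsilon_q$ and $\chi$ at $\kappa s+\sqrt r\,z$. The mean field equations of [1] then read

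$$\ell=\langle\chi'\rangle,\qquad\kappa=\alpha\langle\psi'\rangle,\qquad r=\alpha\langle\psi^2\rangle,\qquad q=\langle(\chi-s)^2\rangle.\tag{A2}$$

Put $D=\ell\kappa$ and $\tau=\alpha\langle\psi'^2\rangle\langle\chi'^2\rangle$.

**Lemma 2.** *Suppose the first two equations of (A2) hold. If $a<0$, assume $|a|\ell(1+\sqrt\alpha)\le1$. If $a>0$ and $\alpha>1$, assume $D\le\sqrt\alpha$. Then $\tau\le1-\mu/(\kappa+b)$.*

*Proof.* Let $\Lambda=(\alpha-D)/(1+a\ell)$. Averaging $(\psi'-\psi_0)(1/\ell-\psi')\ge0$ gives $\alpha\langle\psi'^2\rangle\le(\kappa-a\Lambda)/\ell$. Also $\langle\chi'^2\rangle\le\ell/(\kappa+b)$. Hence

$$\tau\le1-\frac{a\Lambda+b}{\kappa+b}.$$

It remains to show $a\Lambda+b\ge\mu$. We have

$$0\le\alpha-D=\alpha\langle1-\ell\psi'\rangle\le\frac\alpha{1+a\ell}.$$

If $a<0$, this gives $\Lambda\le\alpha/(1+a\ell)^2\le\lambda_+$. If $a>0$ and $\alpha>1$, it gives $\Lambda\ge(\alpha-D)^2/\alpha\ge\lambda_-$. If $a>0$ and $\alpha\le1$, then $\Lambda\ge0=\lambda_-$. The case $a=0$ is trivial. $\square$

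### 3. A stable solution determines the error

We follow the message passing argument of [3,13].

**Lemma 3.** *Suppose $\mu>0$, and (A2) has a solution with $q,r>0$ and $\tau<1$. Then $|\hat{\mathbf s}^\delta-\mathbf s^0|=\sqrt q+O(\sqrt\delta)$ with probability tending to one. If the pair is admissible, its own error converges in probability to $q$.*

*Proof.* Start from $\mathbf h^{-1}=\sqrt r\,\mathbf z$, with $\mathbf z$ an independent standard Gaussian vector, and from $\boldsymbol\psi^{-1}=0$. Iterate

$$\mathbf w^t=\chi(\kappa\mathbf s^0+\mathbf h^{t-1})-\mathbf s^0,\qquad\mathbf g^t=X\mathbf w^t-\ell\boldsymbol\psi^{t-1},$$

$$\boldsymbol\psi^t=\psi(\boldsymbol\epsilon-\mathbf g^t),\qquad\mathbf h^t=X^T\boldsymbol\psi^t+\kappa\mathbf w^t.$$

We use state evolution [14]. It applies to such recursions when the maps are Lipschitz, the side variables have finite variance, the limiting variances are positive, and the memory coefficients are the mean slopes in (A2). It states that, for each fixed $t$, the empirical laws of $(\boldsymbol\epsilon,\mathbf g^0,\dots,\mathbf g^t)$ and $(\mathbf s^0,\mathbf z,\mathbf h^0,\dots,\mathbf h^t)$ converge in probability, together with their second moments. In the limit, $(g^t)_{t\ge0}$ and $(h^t)_{t\ge0}$ are centered Gaussian sequences, independent of the side variables, with

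$$\langle g^tg^{t'}\rangle=\langle w^tw^{t'}\rangle,\qquad\langle h^th^{t'}\rangle=\alpha\langle\psi^t\psi^{t'}\rangle.$$

By (A2) and induction, their variances are $q$ and $r$ at every step.

For centered jointly Gaussian $Z_1,Z_2$ of equal variance and Lipschitz $H$, the Hermite expansion and the inequality $1-c^n\le n(1-c)$ for $|c|\le1$ give

$$\langle(H(Z_1)-H(Z_2))^2\rangle\le\langle H'(Z_1)^2\rangle\langle(Z_1-Z_2)^2\rangle.$$

Applying this to $\chi$ and $\psi$ yields $\langle(g^{t+1}-g^t)^2\rangle=\langle(w^{t+1}-w^t)^2\rangle=O(\tau^t)$.

Now take

$$\mathbf s=\mathbf s^0+\mathbf w^{t+1},\quad\boldsymbol\xi=\mathbf h^t-\kappa\mathbf w^{t+1},\quad\mathbf e=\boldsymbol\epsilon-\mathbf g^t-\ell\boldsymbol\psi^t,\quad\boldsymbol\psi=\boldsymbol\psi^t.$$

These satisfy the inclusions of Lemma 1, and their limiting norms are bounded uniformly in $t$. The two residuals in that lemma are $\mathbf g^t-\mathbf g^{t+1}$ and $\kappa(\mathbf w^{t+1}-\mathbf w^t)$, which are smaller than $\delta$ for large $t$. Since $|\mathbf w^{t+1}|^2\to q$, the first claim follows. The second follows from (A1) on letting $\delta\to0$. $\square$

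### 4. A stable solution exists

**Lemma 4.** *Suppose $\mu>0$, and $\rho,\sigma$ are $C^2$ with second derivatives at most $K>0$. Then (A2) has a solution with $\tau<1$ and $q>0$. It has $r>0$ unless $\rho$ is constant.*

*Proof.* On the interval of $\ell>0$ where $\sqrt\alpha|a|\ell<1+a\ell$, the function $1/\ell-\alpha a/(1+a\ell)$ decreases from $+\infty$ to $-\min_\pm a\lambda_\pm$. Since $\mu>0$, it equals $b$ at some $\ell_0$ in this interval. Put $\kappa_0=\alpha a/(1+a\ell_0)=1/\ell_0-b$.

On the box $[0,\ell_0]\times[\kappa_0,\alpha K]\times[0,Q]$, set $r=\alpha\langle\psi^2\rangle$, with $\psi=\rho'$ when $\ell=0$. Consider the continuous map

$$(\ell,\kappa,q)\mapsto\big(\langle\chi'\rangle,\ \alpha\langle\psi'\rangle,\ \min\{Q,\langle(\chi-s)^2\rangle\}\big).$$

It preserves the box, since $0<\chi'\le1/(\kappa_0+b)=\ell_0$ and $a/(1+a\ell_0)\le\psi'\le K$. By Brouwer's theorem it has a fixed point, at which $\ell>0$.

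Lemma 2 applies at this point. For $a<0$, this follows from $\ell\le\ell_0$. For $a>0$ and $\alpha>1$, we have $D\le\kappa/(\kappa+b)\le\max(1,\kappa_0\ell_0)<\sqrt\alpha$. Thus $\tau\le\tau_1:=1-\mu/(\alpha K+b)<1$, independently of $Q$.

The Gaussian Poincaré inequality, applied to the odd extension of each half of $H-H(0)$, gives $\langle(H(z)-H(0))^2\rangle\le\langle H'(z)^2\rangle$. Hence, with constants independent of $Q$,

$$\sqrt r\le C+\sqrt{\alpha q\langle\psi'^2\rangle},\qquad\langle(\chi-s)^2\rangle^{1/2}\le C+\sqrt{r\langle\chi'^2\rangle}\le C'+\sqrt{\tau_1q}.$$

For large $Q$ the truncation is therefore inactive, and (A2) holds.

Suppose $q=0$. Injectivity of $\chi$ forces $r=0$, and then $\sigma'(s)=\rho'(\epsilon)=0$ almost surely. Both variables are nonconstant, so $a,b\le0$, which contradicts $\mu>0$. Finally, if $q>0$ and $r=0$, then $\psi$ vanishes identically and $\rho$ is constant. $\square$

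### 5. Conclusion

Let $q_*$ be the infimum of $q$ over feasible collections. Optimal ridge regression provides one such collection. It has $d=(\langle\epsilon^2\rangle+q)/\alpha$, $D=\langle s^2\rangle/(\langle s^2\rangle+d)$, $q=Dd$, and linear $f,\eta$ of slopes $1-D/\alpha$ and $D$. Hence $q_*<\langle s^2\rangle$.

*Lower bound.* Take a pair as in Lemma 4. If $\rho$ is constant, the estimate ignores the data, and its error converges to a number at least $\langle s^2\rangle$. Otherwise Lemma 3 shows that the error converges to $q$. If $\kappa\le0$, then $\chi(\kappa s+\sqrt r\,z)$ has nonpositive covariance with $s$, so $q\ge\langle s^2\rangle$. If $\kappa>0$, set

$$d=\frac r{\kappa^2},\quad f=\mathrm{id}-\ell\psi,\quad\eta(u)=\chi(\kappa u),\quad L_f=\frac1{1+a\ell},\quad L_\eta=\frac\kappa{\kappa+b}.$$

Then (4) and (5) follow from (A2), and the left side of (6) equals $\ell(a\lambda_\pm+b)>0$. In every case the limiting error is at least $q_*$.

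For a general admissible pair, pass to $(\rho^\delta,\sigma^\delta)$ and mollify. Mollification preserves the curvature bounds. It changes the Lipschitz derivatives by a uniformly small amount, and so moves the minimizer by a small amount in $|\cdot|$. By (A1), the original estimate is approximated arbitrarily well by estimates whose errors converge to limits at least $q_*$. Its error therefore also converges to such a limit.

*Upper bound.* Take a feasible collection. Adding constants to $f$ and $\eta$ leaves (4) and (6) unchanged, so we may assume equality in (5). Put

$$\ell=1,\quad\kappa=D,\quad r=D^2d,\quad a=\frac1{L_f}-1,\quad b=D\Big(\frac1{L_\eta}-1\Big).$$

The curves $u\mapsto(f(u),\,u-f(u)/L_f)$ and $u\mapsto(\eta(u),\,D(u-\eta(u)/L_\eta))$ are maximal monotone graphs. They are therefore the subdifferentials of convex functions $\rho_0$ and $\sigma_0$. The corresponding pair has $\psi=\mathrm{id}-f$ and $\chi(u)=\eta(u/D)$. It solves (A2), and $\mu>0$ by (6).

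Lemma 2 applies, because $D\le\sqrt\alpha$ by (7), and because for $a<0$ we have $|a|\lambda_+<b<\kappa+b\le1/\langle\chi'\rangle=1$. By Lemma 3, the admissible pairs $(\rho^\delta,\sigma^\delta)$ have limiting errors that tend to $q$ as $\delta\to0$.

In both directions, $a,b\ge0$ corresponds to $L_f,L_\eta\le1$. This proves the statement about $q^{\rm pair}$. $\square$

## APPENDIX B: PROOF OF RESULT 2

By (7), every feasible $q$ obeys $F(q)\le q$, so $q^{\rm cvx}\ge q^{\rm opt}$. Let $(q,d)$ be the smallest solution of (2), and put $D=q/d\le1$. Put $\psi=\mathrm{id}-m_\epsilon$. This is $q$ times the derivative of the negative log density of $\epsilon_q$, and $D=\alpha qJ[\epsilon_q]<\alpha$.

*Necessity.* Take feasible collections with $q_n\to q$. Since mmse is continuous and strictly increasing, (7) gives $d_n\to d$. The mean square distance of $\eta_n$ from the posterior mean at variance $d_n$ is at most $q_n-\mathrm{mmse}(d_n)\to0$. Thus $\eta_n\to m_s$ locally in $L^2$, and $D_n=\langle z\eta_n\rangle/\sqrt{d_n}\to D$.

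Integration by parts, with (4) and (5), bounds the corresponding distance for $f_n$ by

$$\frac{D_n^2d_n}\alpha-\frac{2q_nD_n}\alpha+q_n^2J[\epsilon_{q_n}]\to0.$$

So $f_n\to m_\epsilon$ locally in $L^2$. Lipschitz constants are lower semicontinuous under this convergence, and (6) gives $q\Gamma\ge0$ in the limit. If the collections have $L_f,L_\eta\le1$, we also obtain $v_\epsilon\le q$ and $v_s\le d$.

*Sufficiency.* The maximal posterior variances exceed their averages, so $v_s\ge q$ and $v_\epsilon\ge q(1-D/\alpha)$. If $v_\epsilon=\infty$, then $\Gamma\le(1-\lambda_+)/q<0$. If $v_s=\infty$, then $d\,\Gamma\le\lambda_-/(\alpha-D)-1<0$. So both are finite when $\Gamma\ge0$.

The choice $f=m_\epsilon$, $\eta=m_s$ satisfies (4) and (5), and the smaller left side of (6) equals $q\Gamma$. This settles the case $\Gamma>0$.

Suppose now that $\Gamma=0$. The two posterior means are not both affine, since that would give $\Gamma>0$. Apply Lemma 2 with $\mu=0$, as in Appendix A5. Both posterior means have strictly positive slope, so one of the two averaged inequalities in its proof is strict. Hence $\tau<1$.

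The standard heat flow identities give

$$\mathrm{mmse}'(d)=\langle m_s'^2\rangle,\qquad A:=\partial_q\frac1{\alpha J[\epsilon_q]}=\frac{\alpha\langle\psi'^2\rangle}{D^2}.$$

Their product is $\tau$, so we can choose $c>A$ with $c\,\mathrm{mmse}'(d)<1$. For small $\delta>0$, set $\tilde q=q+\delta$, $\tilde d=d+c\delta$, $t=\delta^{2/3}$, and

$$\eta_t=(1-t)m_s+tD\,\mathrm{id},\qquad\psi_t=(1-t)\psi+t(D/\alpha)\,\mathrm{id}.$$

Let $\tilde D=\langle\eta_t'(s_{\tilde d})\rangle=D+O(\delta)$. Choose $\omega=1+O(\delta)$ so that $f_t=\mathrm{id}-\omega\psi_t$ satisfies (4). This $f_t$ is increasing, because $t\gg\delta$ and $D<\alpha$.

The risk of $\eta_t$ is smooth in $(\tilde d,t)$. It is at least $\mathrm{mmse}(\tilde d)$, with equality at $(d,0)$. It therefore equals $q+c\,\mathrm{mmse}'(d)\delta+O(t^2)<\tilde q$. Likewise, $\langle\psi_t^2\rangle/(\alpha\langle\psi_t'\rangle^2)$ touches $1/(\alpha J[\epsilon_{\tilde q}])$ from above at $(q,0)$. It therefore equals $d+A\delta+O(t^2)<\tilde d$. So (5) holds.

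Mixing lowers the Lipschitz constant of a nonaffine posterior mean by an amount of order $t$. All other changes in (6) are favorable or $O(\delta)$. If $m_s$ is nonaffine, both conditions in (6) become strict. If $m_s$ is affine, the second term of (6) is positive, so only the condition at $\lambda_+$ was tight. It becomes strict because $m_\epsilon$ is nonaffine. Thus $q+\delta$ is feasible for all small $\delta$. $\square$

## APPENDIX C: PROOF OF RESULT 5

*(a)* Let $x$ and $x+\gamma$ be adjacent values of $s$, and let $p$ be the smaller of their probabilities. Take a nondecreasing $\eta$ and $0<t\le\gamma/2$. Suppose $\eta(x+\gamma-t)-\eta(x+t)\le\gamma-2c$ with $c>0$. Then either $\eta(x+t)\ge x+c$ or $\eta(x+\gamma-t)\le x+\gamma-c$. By monotonicity,

$$R_d(\eta)\ge p\,c^2\Pr(\sqrt d\,z\ge t).\tag{C1}$$

Taking $t=c=\gamma/2$ bounds $\mathrm{mmse}(d)$ from below. Rounding to the nearest value gives $\mathrm{mmse}(d)\le Ce^{-\gamma^2/8d}$. At density $\beta$ we have $q^{\rm opt}\ge\mathrm{mmse}(\Delta/\beta)$. We also have $F(q)\le q$ at $q=e^{-u/\Delta}$, for any $0<u<\gamma^2\beta/8$ and small $\Delta$. This proves the second limit in (12). By (11), it also proves the upper bound in the first.

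For the matching lower bound, take solutions of (9) with $q\le2q^{\rm cvx}=o(\Delta)$. Then $D^2\le q/d\to0$, so $L\le L_0+o(1)$. Fix any $t$ with $\gamma\lambda_-/2\alpha<t\le\gamma/2$. Then $L_0(\gamma-2t)<\gamma$, so (C1) holds with a fixed $c>0$. Since $d\ge\Delta/\alpha$, we obtain $\liminf\Delta\log q^{\rm cvx}\ge-\alpha t^2/2$. Letting $t\downarrow\gamma\lambda_-/2\alpha$ gives $-\gamma^2\alpha'/8$.

For convex pairs, $\eta$ is 1-Lipschitz. If $\sqrt d\le\gamma/2$, then (C1) with $t=c=\sqrt d$ gives $q\ge p\Pr(z\ge1)\,\Delta/\alpha$. Otherwise $q\ge\mathrm{mmse}(\gamma^2/4)>0$.

*(b)* Taking $\eta=\mathrm{id}$ shows that both infima are at most $\Delta/(\alpha-1)$, so we need only consider $d\to0$. For a variable with a density, the scalar minimum mean square error is $(1-o(1))d$ [15]. The nonzero values of $s$ therefore contribute at least $(k-o(1))d$ to $R_d(\eta)$, uniformly in $\eta$. With $d=(\Delta+q)/\alpha$, this gives $\liminf q^{\rm cvx}/\Delta\ge k/(\alpha-k)$.

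For the upper bound, let $\eta$ be odd and vanish on $[0,M\sqrt d]$. Let it then rise with slope $L_0$ until it meets the identity, and follow the identity thereafter. Since $|\eta(u)-u|\le M\sqrt d$, dominated convergence gives

$$\limsup_{d\to0}R_d(\eta)/d\le k+\langle z^2\mathbf 1_{|z|>M}\rangle.$$

For any $k'\in(k,1)$, large $M$ and small $\Delta$, condition (9) therefore holds at $q=k'\Delta/(\alpha-k')$.

Finally, let $\eta$ be nondecreasing and 1-Lipschitz. By symmetry we may assume $\Pr(s>0)\ge k/2$. Fix $M>1$ with $k(M-1)^2>8$. There are two cases.

If $\eta(M\sqrt d)\ge\sqrt d$, the atom at zero adds at least $(1-k)\Pr(z\ge M)\,d$ to the risk.

Otherwise $u-\eta(u)\ge(M-1)\sqrt d$ for all $u\ge M\sqrt d$. The event $\{z\le0,\ s_d\ge M\sqrt d\}$ has probability at least $k/4-o(1)$, and on it $s-\eta(s_d)\ge(M-1)\sqrt d$. So $R_d(\eta)\ge2d$ for small $d$.

In both cases $R_d(\eta)\ge(k+c)d$ for a fixed $c>0$ and small $d$. This gives the strict inequality in (13). $\square$
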